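# On the degree of certificates for the spark condition and for stable sparse coding

Claude

*Autonomous unpublished manuscript*

**Uniqueness theorems for sparse coding extend to almost all data by way of a nonzero polynomial that vanishes on every bad instance. For $m$ atoms and sparsity $k$, the polynomial of Garfinkle and Hillar has degree exceeding $\binom mk$. We ask how small the degree can be. For $2\le k<m$ and signal dimension $\min(2k,m)\le n\le m$, we prove that, on a suitable list of polynomially many supports, a polynomial of degree $m^{O(1)}$ certifies uniqueness and linear stability against every competing dictionary with $m$ columns. Random entries of $O(\log m)$ bits therefore suffice. For the spark condition itself, the least degree is $2k\binom m{2k}$ at $n=2k$, but only $m^2$, up to logarithmic factors, at $n=4k-2<m/2$. The low-degree certificates are nonconstructive.**

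Sparse coding, dictionary learning, spark condition, Hilbert functions, local lemma

A dictionary learned from data can be interpreted only if the data determine it. Conditions for this were found in the noiseless setting (1–3) and extended to noisy signals by Garfinkle and Hillar (4), who assume nothing about the competing dictionary except a bound on its size. Following (3), they encode their hypotheses in a polynomial. Since a nonzero polynomial rarely vanishes, almost every dataset is covered.

These polynomials are enormous. The *spark condition* asks that every $s=2k$ columns of $\mathbf A\in\mathbb R^{n\times m}$ be linearly independent, and it is encoded in (4) by

$$\prod_{S\in\binom{[m]}s}\ \sum_{S'\in\binom{[n]}s}(\det\mathbf A_{S',S})^2. \tag{1}$$

Garfinkle and Hillar suggest that the length of this product is forced by the NP-hardness of testing the condition (5). Their argument for almost all data, however, uses only one implication: if the polynomial is nonzero, the instance is good. We call any nonzero real polynomial with this one-sided property a *certificate*. Its degree measures how thin the exceptional set is, and it bounds the precision that random entries need in order to avoid that set.

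The property we most want to certify is the following form of the stability in (4).

**Definition 1.** A matrix $\mathbf A\in\mathbb R^{n\times m}$ and $k$-sparse codes $\mathbf x_1,\dots,\mathbf x_N$ are *linearly stable* if there are $\varepsilon_0,C>0$ with the following property. Whenever $0\le\varepsilon\le\varepsilon_0$, and $\mathbf B\in\mathbb R^{n\times m}$ and $k$-sparse $\bar{\mathbf x}_i$ satisfy $\|\mathbf A\mathbf x_i-\mathbf B\bar{\mathbf x}_i\|_2\le\varepsilon$ for all $i$, there are a permutation matrix $\mathbf P$ and an invertible diagonal $\mathbf D$ with

$$\|\mathbf A_j-(\mathbf{BPD})_j\|_2\le C\varepsilon,\qquad \|\mathbf x_i-\mathbf D^{-1}\mathbf P^\top\bar{\mathbf x}_i\|_1\le C\varepsilon\qquad\text{for all } i,j.$$

The case $\varepsilon=0$ is uniqueness.

**Problem 1.** *How small can the degree of a certificate be, for the spark condition and for linear stability?*

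We show that stability has certificates of polynomial degree, with an exponent independent of $k$ (Thm. 1). This holds even at $n=2k$, where every certificate for the spark condition has degree at least $2k\binom m{2k}$ (Prop. 1). We also determine how the latter degree falls as rows are added (Thm. 2).

To our knowledge, Prob. 1 has not been studied. Cohen and Gillis (6) obtain polynomial sample bounds for complete dictionaries, whereas ours may be overcomplete. The closest result in spirit is that of Kumar and Volk (7), who use a dimension count to find equations of polynomial degree for non-rigid matrices. Nullstellensatz certificates for the minimum distance of a code (8) are different objects: there the matrix is fixed and the sparse vector is unknown.

Our proofs borrow the quantum Lovász local lemma (9), the diagonal leading terms of minors (10), the bounded-degree Zariski closure (11), and the counting of zero patterns (12). Testing a whole algebraic family on a few points goes back to (13).

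> **Significance Statement.** Guarantees for "almost all" real data can fail entirely once values are restricted to a finite alphabet. We show that, for suitable supports, the exceptions to stable dictionary recovery lie on a hypersurface of polynomial degree. Stability therefore persists with high probability for random dictionaries and codes of logarithmic precision.

Section 1 states the results, and Sec. 2 proves Thm. 1 and the upper bounds in Thm. 2. Section 3 discusses limitations. The remaining proofs are in Sec. 4.

## 1. Results

Implied constants are absolute unless we say otherwise.

**Theorem 1.** *Let $2\le k<m$ and $\min(2k,m)\le n\le m$. There are supports $S_1,\dots,S_N\in\binom{[m]}k$ and a nonzero polynomial $g$, in the entries of $\mathbf A\in\mathbb R^{n\times m}$ and of codes $\mathbf x_i$ supported in $S_i$, with*

$$N=O(k^2m^3n^2\log^2m),\qquad \deg g=O(k^5m^5n^2\log^2m),$$

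*such that $\mathbf A,\mathbf x_1,\dots,\mathbf x_N$ are linearly stable whenever $g\neq0$.*

The probabilistic guarantee of (4) is for continuous distributions. A degree bound extends it to discrete ones.

**Corollary 1.** *In the setting of Thm. 1, draw the entries of $\mathbf A$ and the supported entries of the $\mathbf x_i$ independently, from distributions that give no point a mass above $\tau$. The result is linearly stable with probability at least $1-O(\tau m^{12}\log^2m)$.*

Thus any alphabet of a sufficiently large polynomial size will do. In contrast, (4) requires more than $(k-1)\binom mk$ codes in general linear position on each support. Any $k$ such codes that agree in two supported coordinates would be dependent, so that hypothesis forces an alphabet of size greater than $\binom mk^{1/2}$.

We turn to the spark condition. For $2\le s\le n\le m$, an *$s$-certificate* is a nonzero polynomial in the entries of an $n\times m$ matrix that vanishes whenever some $s$ columns are dependent. It is *exact* if it vanishes nowhere else. Let $\Delta(n,m,s)$ be the least degree of an $s$-certificate.

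**Proposition 1.** *We have $\Delta(s,m,s)=s\binom ms$. For $n>s$, the least degree of an exact $s$-certificate is $2s\binom ms$, the degree of Eq. (1).*

So for $n>s$, Eq. (1) is an exact test of optimal degree, with no complexity assumption. Once exactness is dropped, the degree collapses.

**Theorem 2.** *Let $2\le s\le n\le m$, and put $h=s-1$, $\theta=h/(n-h)$ and $\Lambda=(m/h)^\theta$. Then*

$$\frac m2\Big(\frac{m-1}{2h}\Big)^{\theta}\ \le\ \Delta(n,m,s)\ \le\ mn\left[\mathrm e\,s\binom{m-1}h\binom nh\right]^{1/(n-h)}. \tag{2}$$

*If $n\ge2h$, there is an $s$-certificate that is homogeneous of the same degree $\delta\le60n\Lambda$ in every column. If also $m>2n$, then for an absolute constant $c_0>0$,*

$$\frac{c_0\,mh\Lambda}{(1+\log\Lambda)^2}\ \le\ \Delta(n,m,s)\ \le\ 60\,mn\Lambda. \tag{3}$$

For fixed $n$ and $s$, Eq. (2) gives $\Delta=\Theta_{n,s}(m^{n/(n-s+1)})$. A single extra row thus lowers the degree from order $m^s$ to order $m^{(s+1)/2}$. At $n=2s-2<m/2$, Eq. (3) places $\Delta$ between a constant times $m^2/\log^2m$ and $120m^2$, whatever the value of $s$.

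## 2. Proofs of Theorem 1 and Corollary 1

A *form* is a real homogeneous polynomial. We write $\mathbf A_S$ for the submatrix with columns in $S$, and $V_S$ for its column span.

We first construct the certificates of Thm. 2, which drive the rest of the argument. The tool is the quantum Lovász local lemma of Ambainis, Kempe and Sattath. The real case follows from the complex one by extending scalars.

**Lemma 1** (9)**.** *Let $W_1,\dots,W_m$ be nonzero finite-dimensional vector spaces and $\mathcal F$ a family of nonempty subsets of $[m]$. For $S\in\mathcal F$, let $Y_S$ be a subspace of $\bigotimes_{j\in S}W_j$ whose codimension is at most a fraction $\rho$ of the whole dimension. Suppose that each member of $\mathcal F$ meets at most $L$ members, itself included, and that $\mathrm e\rho L\le1$. Then the subspaces $Y_S\otimes\bigotimes_{j\notin S}W_j$ have a nonzero common vector.*

*Proof of the upper bounds in Thm. 2.* Put $c=n-h$. Let $W_j$ be the space of forms of degree $\delta$ in column $j$. For $|S|=s$, let $Y_S$ consist of the elements of $\bigotimes_{j\in S}W_j$ that lie in the ideal of $s\times s$ minors of $\mathbf A_S$. A nonzero common vector as in Lem. 1 is then an $s$-certificate.

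To bound the codimension, take $S=[s]$ and order the monomials lexicographically, reading the variables down each column in turn. The leading term of a minor is its diagonal term. Hence every monomial divisible by some $A_{i_1,1}\cdots A_{i_s,s}$ with $i_1<\dots<i_s$ is the leading monomial of an element of $Y_S$. So we may take for $\rho$ the probability that a uniformly random monomial has no such divisor.

Read the exponents of the monomial along a walk that starts in row 1, column 1. At each step move down one row, and also move right one column if the exponent just read was positive. If there is no diagonal divisor, the walk reads $n$ exponents, of which at most $h$ are positive and at least $c$ are zero. Up to its $c$-th zero, the walk has

$$\sum_{i=0}^h\binom{c-1+i}i=\binom nh$$

possible courses, and each prescribes $c$ zero exponents.

Exponents in different columns are independent. Within one column, $z$ prescribed exponents vanish with probability $\prod_{l=1}^z\frac{n-l}{n-l+\delta}$. Therefore

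$$\rho\le\binom nh\Big(\frac{n-1}{n-1+\delta}\Big)^c.$$

An $s$-set meets at most $s\binom{m-1}h$ sets of size $s$. Lemma 1 thus applies with

$$\delta=\Big\lfloor(n-1)\Big[\mathrm e\,s\tbinom{m-1}h\tbinom nh\Big]^{1/c}\Big\rfloor .$$

If $n\ge2h$, then $(\mathrm es)^{1/c}\le2\mathrm e$, $\binom{m-1}h^{1/c}\le\mathrm e\Lambda$ and $\binom nh^{1/c}\le4$. In that case $\delta\le8\mathrm e^2n\Lambda\le60n\Lambda$. □

Now fix $k,m,n$ as in Thm. 1. We certify the independence of only $k+1$ columns, rather than $2k$. If $n\ge2k$, apply Thm. 2 with $s=k+1$ to the first $2k$ rows. Otherwise $n=m$, and we use $\det\mathbf A$. Either way we obtain a $(k+1)$-certificate $f$ that is homogeneous of degree $\delta\le120m$ in each column.

When $f(\mathbf A)\ne0$, the certificate supplies a substitute for a dual basis. Let $F_j(\mathbf y)$ be the value of $f$ after column $j$ of $\mathbf A$ is replaced by $\mathbf y$. Then $F_j$ is a form of degree $\delta$, and

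$$F_j(\mathbf A_j)\ne0,\qquad F_j=0\text{ on }V_S\quad\text{whenever } j\notin S\in\tbinom{[m]}k. \tag{4}$$

Consequently $G_S:=\prod_{j\in S}F_j$ is not identically zero on $V_S$, but vanishes on $V_{S'}$ for every other $k$-set $S'$. Put

$$K=\tbinom mk,\qquad\gamma=(k+1)\delta,\qquad d=(4mk+1)\gamma=O(k^2m^2).$$

Let $r(t)=\binom{t+k-1}{k-1}$ be the dimension of the space of forms of degree $t$ in $k$ variables.

**Definition 2.** Let $f(\mathbf A)\neq0$, and let $\mathcal U$ be a union of $k$-dimensional subspaces $U_T\subseteq\mathbb R^n$ indexed by $T\in\binom{[m]}k$. A $k$-set $S$ is *dense* if no nonzero form of degree $d$ on $V_S$ vanishes on $V_S\cap\mathcal U$. It is *deceptive* if it is dense although $V_S$ is none of the $U_T$.

Deceptive supports are the obstacle to a low degree. A competitor that places all its atoms in a $(k+1)$-dimensional space containing $V_S$ can cut as many as $K$ hyperplanes out of $V_S$. The next lemma shows that it cannot deceive us on many supports at once.

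**Lemma 2.** *In the setting of Def. 2, at most $K/(2m)$ supports are deceptive.*

*Proof.* Let $\mathcal D$ be the family of deceptive supports, and set

$$Z=\bigcup_{S\in\mathcal D}\{\mathbf y\in V_S\cap\mathcal U:G_S(\mathbf y)\ne0\}.$$

We estimate in two ways the dimension $\chi$ of the space of restrictions to $Z$ of forms of degree $d$.

For $S\in\mathcal D$, let $H_S$ be a form of degree $d-k\delta$ on $V_S$, extended to $\mathbb R^n$ by orthogonal projection. The sum $\sum_{S\in\mathcal D}G_SH_S$ restricts to $G_SH_S$ on $V_S$. If the sum vanishes on $Z$, then $G_SH_S$ vanishes on $V_S\cap\mathcal U$. By density it vanishes on $V_S$, so $H_S=0$. Hence

$$\chi\ge|\mathcal D|\,r(d-k\delta)\ge|\mathcal D|\,r(d-\gamma).$$

Next we claim that each $U_T$ carries a nonzero form of degree at most $\gamma$ that vanishes on $Z\cap U_T$. We may assume that $Z\cap U_T$ is nonempty. Let $J$ be the set of $j$ for which $F_j$ is not identically zero on $U_T$.

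- If $|J|>k$, take the product of $k+1$ of these forms. By Eq. (4), it vanishes on every $V_S$.
- If $|J|\le k$, then $G_S$ can be nonzero at a point of $U_T$ only for $S=J$. So $J\in\mathcal D$ and $Z\cap U_T\subseteq V_J\cap U_T$. This is a proper subspace of $U_T$, and a linear form suffices.

The multiples of this form also vanish on $Z\cap U_T$. Summing over $T$ gives $\chi\le K\,(r(d)-r(d-\gamma))$. Therefore

$$\frac{|\mathcal D|}K\le\prod_{i=1}^{k-1}\Big(1+\frac\gamma{d-\gamma+i}\Big)-1\le\mathrm e^{1/(4m)}-1\le\frac1{2m}.\qquad\square$$

To handle noise, we must allow limits of competitors. If every $k$ columns of $\mathbf B\in\mathbb R^{n\times m}$ are independent, let $\Pi_T(\mathbf B)$ be the orthogonal projector onto the span of $\mathbf B_T$. Let $\mathcal W$ be the closure of the set of all tuples $(\Pi_T(\mathbf B))_T$. It is compact, and each $\Pi\in\mathcal W$ determines $k$-dimensional subspaces $U_T=\operatorname{im}\Pi_T$ with union $\mathcal U$.

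Call $(\mathbf A,\Pi)$ *admissible* if $f(\mathbf A)\ne0$ and $\Pi\in\mathcal W$. Such pairs depend on only $2mn$ parameters, which leads to the following lemma, proved in Sec. 4.

**Lemma 3.** *Let $\lambda=kmn\log m$.*

*(a) As $(\mathbf A,\Pi)$ ranges over admissible pairs, the family of deceptive supports takes at most $\exp(O(\lambda))$ values.*

*(b) For some $M=O(\lambda)$ with $M\ge k$, there is a nonzero polynomial $p$ of degree $2kdM$ in $\mathbf u_1,\dots,\mathbf u_M\in\mathbb R^k$ with the following property. If $p(\mathbf u_1,\dots,\mathbf u_M)\ne0$, the pair $(\mathbf A,\Pi)$ is admissible, and $\mathbf A_S\mathbf u_i\in\mathcal U$ for all $i$, then $S$ is dense.*

Finally, we pass from subspaces to atoms by a result of Garfinkle and Hillar. We state the case $\bar m=m$ of their Lemma 1 for cyclic intervals, which form a regular hypergraph with their singleton intersection property.

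**Lemma 4** (4)**.** *Let $E$ consist of the $m$ intervals of length $k$ in a cyclic order on $[m]$. Suppose $\mathbf A_{S\cup S'}$ has independent columns for all $S,S'\in E$. Then there are $\eta_0,C>0$ such that the following holds for $0\le\eta\le\eta_0$. If $\mathbf B\in\mathbb R^{n\times m}$ and $\pi:E\to\binom{[m]}k$ place every unit vector of $V_S$ within $\eta$ of the span of $\mathbf B_{\pi(S)}$, for all $S\in E$, then $\max_j\|\mathbf A_j-(\mathbf{BPD})_j\|_2\le C\eta$ for some permutation $\mathbf P$ and invertible diagonal $\mathbf D$.*

*Proof of Thm. 1.* **The supports.** Each interval of a uniformly random cyclic order is a uniformly random $k$-set. By Lem. 2, the $m$ intervals all avoid a given deceptive family with probability at least $1/2$. Take $R=O(\lambda)$ with $2^R$ larger than the count in Lem. 3(a), and draw $R$ independent orders. A union bound yields interval hypergraphs $E_1,\dots,E_R$ such that

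$$\text{for every admissible pair, some }E_a\text{ contains no deceptive support.} \tag{5}$$

Let $E=\bigcup_aE_a$, and list each $S\in E$ exactly $M$ times. Then $N\le mRM=O(m\lambda^2)$.

**The certificate.** Let $\mathbf X_S$ be the $k\times M$ matrix of supported entries of the codes assigned to $S$, and let $\mathbf X'_S$ be its first $k$ columns. Define

$$g=f(\mathbf A)\ \prod_{i=1}^NG_{S_i}(\mathbf A\mathbf x_i)\ \prod_{S\in E}p(\mathbf X_S)\det\mathbf X'_S\ \prod_{a=1}^R\prod_{S,S'\in E_a}\det\big(\mathbf A_{S\cup S'}^\top\mathbf A_{S\cup S'}\big).$$

Every factor is a nonzero polynomial; for the last product this uses $n\ge\min(2k,m)$. Each $G_{S_i}(\mathbf A\mathbf x_i)$ has degree $k(m+1)\delta$ in the entries of $\mathbf A$ and $\mathbf x_i$. Adding up, $\deg g=O(k^3m^2\cdot m\lambda^2)$, as claimed.

**Stability.** Fix $\mathbf A$ and codes with $g\ne0$. From here on, constants may depend on them. We use the following observation twice.

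(∗) *If $\eta$ is small, $\max_j\|\mathbf A_j-\mathbf B_j\|_2\le\eta$, and a $k$-sparse $\bar{\mathbf x}_i$ satisfies $\|\mathbf A\mathbf x_i-\mathbf B\bar{\mathbf x}_i\|_2\le\eta$, then $\bar{\mathbf x}_i$ is supported in $S_i$ and $\|\mathbf x_i-\bar{\mathbf x}_i\|_1=O(\eta)$.*

Indeed, every $k$ columns of $\mathbf A$ are independent, so $\bar{\mathbf x}_i$ is bounded and $\|\mathbf A\mathbf x_i-\mathbf A\bar{\mathbf x}_i\|_2=O(\eta)$. Since $G_{S_i}(\mathbf A\mathbf x_i)\neq0$, the point $\mathbf A\mathbf x_i$ has positive distance from every $V_T$ with $T\ne S_i$. This fixes the support, and the injectivity of $\mathbf A_{S_i}$ gives the estimate.

We claim that for small $\varepsilon$, every fit $(\mathbf B,\bar{\mathbf x}_i)$ as in Def. 1 can be relabeled so that each $\bar{\mathbf x}_i$ is supported in $S_i$. Suppose not, and take counterexamples with errors tending to zero. Keeping their codes, perturb their dictionaries so that every $k$ columns are independent and the errors still tend to zero. Along a subsequence, the projectors converge to some $\Pi\in\mathcal W$, and every $\mathbf A\mathbf x_i$ lies in the corresponding union $\mathcal U$.

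By Lem. 3(b), all $S\in E$ are dense. By Eq. (5), there are an index $a$ and a map $\pi$ with $V_S=U_{\pi(S)}$ for all $S\in E_a$. Lemma 4 now shows that the dictionaries converge to $\mathbf A$ after relabeling and rescaling. Then (∗) contradicts the choice of the sequence, which proves the claim.

Consider any fit with small $\varepsilon$, relabeled as in the claim. Because $\mathbf X'_S$ is invertible, every unit vector of $V_S$ lies within $O(\varepsilon)$ of the span of $\mathbf B_S$, for each $S\in E_1$. Lemma 4 gives the dictionary bound in Def. 1. Applying (∗) to $\mathbf{BPD}$ gives the bound on the codes. □

*Proof of Cor. 1.* It suffices to show that $\Pr(g=0)\le\tau\deg g$, which follows by Schwartz's induction on the number of variables (14). If $g$ has degree $t$ in its last variable, its leading coefficient vanishes with probability at most $\tau(\deg g-t)$. When that coefficient is nonzero, at most $t$ values of the last variable are roots. □

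## 3. Discussion

The high degree of the polynomials in (4) reflects what they test. An exact test of the spark condition has degree at least $2k\binom m{2k}$. Likewise, by Prop. 1, any certificate that $M$ codes on one support are in general linear position has degree at least $k\binom Mk$. Stability needs neither. What our proof needs is the family of forms in Eq. (4), together with a count that treats all supports at once.

There are two limitations. First, low degree does not mean few monomials or fast evaluation. Our certificates are solutions of exponentially large linear systems, so they give no efficient test and do not conflict with (5). Second, the constants in Def. 1 come from compactness, whereas those of (4) are explicit. Corollary 1 bounds the precision of the generating entries, but it does not bound the tolerable noise from below.

We have not optimized the exponents in Thm. 1, and we do not know the least degree of a stability certificate. The two sides of Eq. (3) differ by a factor $O(\log^2(m/h))$ when $n=O(h\log(m/h))$, but the gap widens for larger $n$. It also remains open whether a low-degree certificate can have a small arithmetic circuit.

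## 4. Appendix

We prove Lem. 3, then the lower bounds in Thm. 2, and finally Prop. 1.

*Proof of Lem. 3.* Let $\Omega=\mathbb R^{n\times m}\times\mathcal W$, with points $\omega=(\mathbf A,\Pi)$. The entries of the $\Pi_T(\mathbf B)$ are rational functions of $\mathbf B$ with common denominator $\prod_T\det(\mathbf B_T^\top\mathbf B_T)$. Numerators and denominator have degree $2kK$. Clearing denominators and using continuity, we see that the polynomials of degree at most $t$ in $\omega$ span a space of functions on $\Omega$ of dimension at most

$$(2kKt+1)^{2mn}. \tag{6}$$

We next describe density by polynomials. Let $\mathbf Q_{S,T}=\mathbf A_S^\top(\mathbf I-\Pi_T)\mathbf A_S$. Its kernel is $\{\mathbf u:\mathbf A_S\mathbf u\in U_T\}$. A form vanishes on this kernel exactly when it lies in the ideal generated by the entries of $\mathbf Q_{S,T}\mathbf u$. For each $S$, consider the linear system

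$$H(\mathbf u)=\langle\mathbf Q_{S,T}\mathbf u,\ \mathbf w_T(\mathbf u)\rangle\qquad\text{for all }T,$$

whose unknowns are a form $H$ of degree $d$ and $k$-tuples $\mathbf w_T$ of forms of degree $d-1$. For admissible $\omega$, the support $S$ is dense if and only if every solution has $H=0$.

Let $\Gamma_S$ be the Gram matrix of the columns of this system. It is positive semidefinite of order $m^{O(k)}$, its kernel is the solution space, and its entries have degree at most 6 in $\omega$. Expand

$$z\operatorname{adj}(z\mathbf I+\Gamma_S)=\sum_iz^i\,\mathbf C_{S,i}.$$

Diagonalizing $\Gamma_S$ shows that, for $\nu=\dim\ker\Gamma_S$, the matrix $\mathbf C_{S,\nu}$ is a positive multiple of the projector onto the kernel. Moreover, $\nu$ is the order of vanishing of $\det(z\mathbf I+\Gamma_S)$ at $z=0$.

(a) List the traces of all $\mathbf Q_{S,T}$, the coefficients of all $\det(z\mathbf I+\Gamma_S)$, and the entries of all $\mathbf C_{S,i}$. These are $m^{O(k)}$ polynomials in $\omega$ of degree $m^{O(k)}$. Knowing which of them vanish at an admissible $\omega$ determines which supports are dense and when $V_S=U_T$. It therefore determines the deceptive family.

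We count zero patterns as in (12). For each pattern that occurs on $\Omega$, choose a witness point and multiply the listed polynomials that are nonzero there. Evaluating these products at the witnesses gives a matrix with nonzero diagonal, which is triangular when the patterns are ordered compatibly with inclusion. So the products are linearly independent on $\Omega$. They have degree $m^{O(k)}$, and Eq. (6) bounds their number by $\exp(O(\lambda))$.

(b) Let $H_a(\omega)$ run through the $H$-parts of the columns of all $\mathbf C_{S,i}$. There are $m^{O(k)}$ indices $a$, and each $H_a$ has degree $m^{O(k)}$ in $\omega$. If $S$ is not dense, some nonzero $H_a(\omega)$ vanishes on $\{\mathbf u:\mathbf A_S\mathbf u\in\mathcal U\}$. It thus suffices to find $p\ne0$ that vanishes whenever $\mathbf u_1,\dots,\mathbf u_M$ are all zeros of one nonzero $H_a(\omega)$.

Put $d'=2kd$ and $r'=r(d')$. For a monomial $\mu$ of degree $d$, let $L_\mu$ be the span of the monomials of degree $d'$ that are not divisible by $\mu$. Then $\dim L_\mu\le r'/2$, because

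$$\frac{r(d'-d)}{r'}=\prod_{i=1}^{k-1}\Big(1-\frac d{d'+i}\Big)\ge\frac12 .$$

For a form $H$ of degree $d$, let $\mathbf N_\mu(H)$ be the $r'\times r'$ matrix whose columns are the monomial multiples of $H$ of degree $d'$ and the monomials spanning $L_\mu$. It is invertible when $\mu$ is the lexicographic leading monomial of $H$, since its columns then have distinct leading monomials. The rows of its adjugate that correspond to $L_\mu$ define a linear map $\Phi_\mu(H)$ from forms of degree $d'$ to $L_\mu$. This map has degree at most $r'$ in $H$, and

$$\Phi_\mu(H)\,q\equiv\det\mathbf N_\mu(H)\cdot q\pmod H. \tag{7}$$

We seek $p$ homogeneous of degree $d'$ in each $\mathbf u_i$, so it has $(r')^M$ coefficients. Impose

$$\Phi_\mu(H_a(\omega))^{\otimes M}\,p=0\qquad\text{for all }a,\ \mu\text{ and }\omega\in\Omega. \tag{8}$$

For given $a$ and $\mu$, the left side has at most $(r'/2)^M$ coordinates. Each is linear in $p$ and has degree at most $Mm^{O(k)}$ in $\omega$. By Eq. (6), the number of independent linear conditions in Eq. (8) is at most

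$$m^{O(k)}\,\big(Mm^{O(k)}\big)^{2mn}\,(r'/2)^M.$$

This is less than $(r')^M$ when $M$ is a sufficiently large constant multiple of $\lambda$, so a solution $p\ne0$ exists.

Finally, suppose that $H=H_a(\omega)\neq0$ vanishes at every $\mathbf u_i$, and let $\mu$ be its leading monomial. Equations (7) and (8) give $(\det\mathbf N_\mu(H))^M\,p(\mathbf u_1,\dots,\mathbf u_M)=0$, so $p$ vanishes there. □

For the lower bounds, take $q$ vectors in $\mathbb R^n$ and consider the least degree of a nonzero form that vanishes on all their $h$-sparse combinations. Let $\alpha(n,q,h)$ be the maximum of this degree over all choices of the vectors, with value $\infty$ if for some choice no such form exists.

The absence of a vanishing form of given degree is a rank condition, so generic vectors attain the maximum. Clearly $\alpha$ is nondecreasing in $q$ and $h$. It is nonincreasing in $n$, because forms pull back along projections.

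**Lemma 5.** *Let $1\le h<n$.*

*(a) We have $\alpha(n,q,h)\ge\frac12\big(q/(2h)\big)^{h/(n-h)}$.*

*(b) If $\alpha(n,q,h)>u\ge1$ with $u$ an integer, then $\alpha(bn,bq,(b+j)h)>(j+1)u$ for all integers $b\ge1$ and $j\ge0$.*

*Proof.* (a) Since $\alpha\ge1$, we may assume $q\ge2h$. Put $c=n-h$, and let $l\geq0$ be the largest integer with $2^l\le(q/(2h))^{h/c}$. Divide the $lc$ binary digits of the grid $\{0,\dots,2^l-1\}^c$ into $h$ nearly equal groups. This writes the grid as a sumset $\Sigma_1+\dots+\Sigma_h$ with $|\Sigma_i|\le2^{\lceil lc/h\rceil}\le q/h$.

Take the vectors $(\mathbf e_i,\mathbf v)\in\mathbb R^h\times\mathbb R^c$ with $\mathbf v\in\Sigma_i$. Suppose a form $F$ of degree below $2^l$ vanishes on their $h$-sparse combinations. Then $F(\mathbf x,\cdot)$ vanishes on $x_1\Sigma_1+\dots+x_h\Sigma_h$ for every $\mathbf x$. At $\mathbf x=(1,\dots,1)$ this set is the grid, on which no nonzero polynomial of degree below $2^l$ vanishes. That property persists for nearby $\mathbf x$, so $F=0$. Hence $\alpha\ge2^l$.

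(b) Forms of degree $t$ are linear functionals on $\operatorname{Sym}^t\mathbb R^n$. By polarization, no nonzero one vanishes on all $h$-sparse combinations exactly when $\operatorname{Sym}^t\mathbb R^n$ is spanned by products that each involve at most $h$ distinct vectors of the family.

Place a copy of a generic family in each of $b$ coordinate blocks of $\mathbb R^{bn}$. Consider a coordinate monomial of degree $(j+1)u$ with block degrees $t_1,\dots,t_b$. It splits into $\sum_i\lceil t_i/u\rceil\le b+j$ factors, each of degree at most $u$ and within one block. Each factor is a combination of products involving at most $h$ vectors. The monomial is therefore a combination of products involving at most $(b+j)h$ vectors. □

*Proof of the lower bounds in Thm. 2.* Dependence is unaffected by scaling columns, so every nonzero multihomogeneous component of a certificate is again a certificate. In such a component, fix all columns but one generically. What remains is a nonzero form that vanishes on all $h$-sparse combinations of the other $m-1$ columns. Summing the degrees over the columns gives

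$$\Delta(n,m,s)\ge m\,\alpha(n,m-1,h).$$

Lemma 5(a) now yields Eq. (2).

For Eq. (3), note that $\theta\le1$, and put $t=\max(2,\lceil\log_2\Lambda\rceil)$. It suffices to show that $\alpha(n,m-1,h)\ge h\Lambda/(2048t^2)$. If $h<2t^2$, this follows from Lem. 5(a), which gives $\alpha\ge\Lambda/8$. Otherwise set

$$j=\Big\lfloor\frac h{2t^2}\Big\rfloor,\qquad b=\Big\lfloor\frac ht\Big\rfloor-j,\qquad n_0=\Big\lceil\frac nb\Big\rceil,\qquad q_0=\Big\lfloor\frac{m-1}b\Big\rfloor .$$

Then $h(1-1/t)\le bt\le(b+j)t\le h$. Together with $m>2n\ge4h$, this gives $q_0\ge n_0\ge2t$ and $q_0/(2t)\ge m/(8h)$. The exponent $\theta_0=t/(n_0-t)$ is at most 1 and satisfies

$$\frac1{\theta_0}\le\frac nh\Big(1+\frac2t\Big)+\frac1t-1\le\frac1\theta\Big(1+\frac5t\Big).$$

By Lem. 5(a),

$$\alpha_0:=\alpha(n_0,q_0,t)\ge\tfrac1{16}\Lambda^{1-5/t}\ge\Lambda/512 .$$

Also $\alpha_0\ge2$, since $q_0$ generic vectors span $\mathbb R^{n_0}$. Monotonicity and Lem. 5(b) with $u=\alpha_0-1$ now give

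$$\alpha(n,m-1,h)\ge\alpha\big(bn_0,bq_0,(b+j)t\big)>(j+1)(\alpha_0-1)\ge\frac{h\Lambda}{2048\,t^2}.\qquad\square$$

*Proof of Prop. 1.* An $s\times s$ minor is irreducible and can be written as $\phi=ux+v$, where $x$ is one entry and $u\neq0$ and $v$ do not involve $x$. If a polynomial $F$ vanishes at all real points with $\phi=0$ and $u\ne0$, then $\phi$ divides $F$. To see this, write $u^tF=q\phi+w$ with $w$ free of $x$. The polynomial $w$ vanishes wherever $u\ne0$, so $w=0$.

For $n=s$, every certificate is therefore divisible by all $\binom ms$ maximal minors. Their product is itself a certificate, which proves the first claim.

For $n>s$, the matrices with $s$ dependent columns form an algebraic set of codimension $n-s+1\ge2$. Its complement is connected, so an exact certificate has constant sign there. Setting the last $n-s$ rows to zero leaves an exact certificate $F$ for $s\times m$ matrices that never changes sign.

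For a maximal minor $\phi$, write $F=\phi^aF_1$ with $\phi\nmid F_1$. The first paragraph shows that $a\ge1$ and that some point has $\phi=0$ and $uF_1\ne0$. Since $\phi$ changes sign there, $a$ is even. Thus $F$ is divisible by the square of every maximal minor, and its degree is at least $2s\binom ms$. Equation (1) attains this bound. □
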